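# Approximate Nash Equilibria of Many-Player Games in Randomised Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with $n$ players and $m$ actions each is a table of $N=nm^n$ payoffs. For fixed $m$ and $\varepsilon$, the best known running time for finding an $\varepsilon$-Nash equilibrium is $N^{O(\log\log\log N)}$, and polynomial time has been an open problem. We give a Las Vegas algorithm that finds a well-supported $\varepsilon$-equilibrium in expected polynomial time. For general $m$, its time is $N^{O(\log^2m/\varepsilon^2)}$, with no $n$ in the exponent. The proof views bounded rationality in deployment as perfect rationality in a training game with shifted rewards. Randomising the shift shows that approximate equilibria are abundant: with two actions, a guess that ignores the game succeeds with probability at least $(\varepsilon/64)^n$, which is optimal up to the constant. We also settle the accompanying question about grid search. In two-action games, the smallest denominator that guarantees an approximate equilibrium is $\Theta(\sqrt{\log n})$.

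## 1 Introduction

Systems of many agents are usually analysed at an equilibrium, where each agent is rational given the others. This raises the question of how quickly an approximate equilibrium can be found. The basic many-agent case has $n$ players, a fixed number $m$ of actions, and a fixed tolerance $\varepsilon$.

Babichenko, Barman and Peretz (2014) proved that some $\varepsilon$-equilibrium has all its probabilities in multiples of $1/k$, with $k=O(\log n)$. Searching this grid takes time $N^{O(\log\log\log N)}$. Their work, and that of Arieli and Babichenko (2017), leaves two questions open.

1. Can an $\varepsilon$-equilibrium be found in time polynomial in $N$?
2. Can $k$ be chosen independently of $n$?

We answer the first positively, using randomisation, and the second negatively.

Our terminology follows the rationality framework of Qian, Storkey and He (2026). They score each action by its immediate value loss against the best action. They then trace losses in deployment to an *extrinsic* source, the shift from the training environment, and an *intrinsic* source, the algorithm's finite sample.

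We use a reward shift constructively. An exact equilibrium of a training game with slightly shifted rewards is an approximate equilibrium of the real game. Every shift has such an equilibrium, and a set of profiles of small volume can account for only a small set of shifts. Approximate equilibria must therefore have large volume.

The success probability of a random guess accordingly has two factors: (1) an extrinsic one, the volume of approximate equilibria on a given support, and (2) an intrinsic one, the chance of drawing that support. Bounding them gives the first two rows below. All rows are for small fixed $\varepsilon$.

| Problem | Previous best | This paper |
|---|---|---|
| Time, fixed $m$ | $N^{O(\log\log\log N)}$ | $N^{O(1)}$, expected |
| Time, general $m$ | $N^{O(\log m+\log n)}$ | $N^{O(\log^2m)}$, expected |
| Denominator $k$, two actions | between $\Omega(1)$ and $O(\log n)$ | $\Theta(\sqrt{\log n})$ |

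The second row is an improvement when $\log^2m=o(\log n)$. To our knowledge, no polynomial-time algorithm for the first row was known, with or without randomisation.

### 1.1 Related Works

**Approximate Equilibria by Sampling.** Althöfer (1994) and Lipton, Markakis and Mehta (2003) obtained simple approximate equilibria by sampling from exact ones. Hémon, de Rougemont and Santha (2008) improved the dependence on $n$. Babichenko et al. (2014) reduced the sample size to $O(\log(mn/\varepsilon)/\varepsilon^2)$, where $\log n$ comes from a union bound over players. Arieli and Babichenko (2017) obtained a constant grid and polynomial time for *weak* equilibria, in which a small fraction of players may be arbitrarily irrational. They also connected the grid question to discrepancy theory. Our guarantee covers every player and every action played.

**Lower Bounds.** For suitable constants $m$ and $\varepsilon$, randomised algorithms need $2^{\Omega(n)}=N^{\Omega(1)}$ payoff queries to find a well-supported equilibrium (Babichenko, 2016). For two players, time $m^{\log^{1-o(1)}m}$ is necessary under the exponential time hypothesis for PPAD (Rubinstein, 2016). Daskalakis and Papadimitriou (2009) studied *oblivious* algorithms, which draw candidates without looking at the game.

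**Perturbed Games.** Expressing payoffs as a function of an equilibrium goes back to Harsanyi (1973). Action-wise bonuses appear in Kohlberg and Mertens (1986) and Govindan and Wilson (2003). McLennan (2005) counted equilibria of random games by integral geometry, and Bárány, Vempala and Vetta (2007) gave a Las Vegas algorithm for random two-player games. We apply a change of variables of this Kac–Rice type to a worst-case game. The key step is a Jacobian bound whose cost per player does not grow with $n$.

**Rationality under Shifts.** Qian et al. (2026) treat a single agent, including under reward shift, and examine domain randomisation (Tobin et al., 2017). They suggest multi-agent systems as a future direction but do not consider computing equilibria. We borrow their name for the loss and their training–deployment terminology. Our proofs do not depend on their theorems.

## 2 Preliminaries

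**Normal-Form Games.** Let $n,m\ge2$ and $\varepsilon\in(0,1]$. Player $i$ has payoff $u_i:[m]^n\to[0,1]$. A *profile* $x=(x_1,\dots,x_n)$ consists of independent mixed strategies. The value of action $a$ to player $i$ is
$$Q_i(a,x)=\mathbb E_{a_{-i}\sim x_{-i}}\,u_i(a,a_{-i}).$$
Running times omit a factor polynomial in the bit length of the payoffs and of $\varepsilon$.

**Square-Root Coordinates.** A *support* is a tuple $\mathbf S=(S_1,\dots,S_n)$ of nonempty subsets of $[m]$. Write $s_i=|S_i|$ and $D=\sum_is_i$. Define
$$\Theta_{\mathbf S}=\prod_{i=1}^n\{\theta_i\in(0,\infty)^{S_i}:\|\theta_i\|_2=1\}.$$
A point $\theta\in\Theta_{\mathbf S}$ represents the profile $x(\theta)$ with probabilities $\theta_{ia}^2$. This manifold has dimension $D-n$. We write $\mathrm{vol}$ for the product of the surface measures, giving mass one to a factor that is a single point.

**Standard Tools.** We use the following facts.

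- **(F1)** Every finite game has an exact mixed equilibrium (Nash, 1951).
- **(F2)** Let $\Psi$ be a smooth map from a $D$-dimensional Riemannian manifold to $\mathbb R^D$. For $\sigma$-compact $B$ and Borel $h\ge0$, the area formula (Federer, 1969) gives
$$\int_{\Psi(B)}h\le\int_B(h\circ\Psi)\,|\det d\Psi|.$$
By Hadamard's inequality, $|\det d\Psi|$ is at most the product of the gradient norms of the coordinates of $\Psi$.
- **(F3)** If $\bar X$ is the average of $T$ independent $[0,1]$-valued variables, then $\mathbb Ee^{t(\bar X-\mathbb E\bar X)}\le e^{t^2/(8T)}$ and $\Pr(\bar X-\mathbb E\bar X\ge t)\le e^{-2Tt^2}$ for $t>0$ (Hoeffding's bounds).
- **(F4)** Let $h:[0,1]^n\to\mathbb R$ be convex in each coordinate and $L$-Lipschitz in the Euclidean norm. If $X\in[0,1]^n$ has independent coordinates, then $\Pr(h(X)>\mathbb Eh(X)+t)\le e^{-t^2/(2L^2)}$ for $t>0$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

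## 3 Rationality Measures in Games

### 3.1 Rationality Measures

**Definition 1 (rational value loss).** The loss of action $a$ for player $i$ at profile $x$ is
$$\mathcal L_i(a,x)=\max_bQ_i(b,x)-Q_i(a,x).$$

**Definition 2 (approximate equilibria).** A profile is *$\varepsilon$-Nash* if $\sum_ax_i(a)\mathcal L_i(a,x)\le\varepsilon$ for every $i$. It is *$\varepsilon$-rational* if $\mathcal L_i(a,x)\le\varepsilon$ whenever $x_i(a)>0$.

*Remark 1.* An $\varepsilon$-rational profile is usually called an $\varepsilon$-well-supported equilibrium. It is always $\varepsilon$-Nash.

**Definition 3 (training game).** For a reward shift $z\in\mathbb R^{n\times m}$, the training game $u^z$ pays player $i$ an extra $z_{ia}$ for playing $a$. The size of the shift is $\mathrm{osc}(z)=\max_{i,a,b}(z_{ia}-z_{ib})$.

**Lemma 1 (loss under reward shift).** *Every exact equilibrium of $u^z$ is $\mathrm{osc}(z)$-rational in $u$.*

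*Proof.* If $x_i(a)>0$, then $Q_i(a,x)+z_{ia}\ge Q_i(b,x)+z_{ib}$ for all $b$. ∎

From now on, set $\varphi=\varepsilon/2$ and
$$E_{\mathbf S}=\{\theta\in\Theta_{\mathbf S}:x(\theta)\text{ is }\varphi\text{-rational in }u\}.$$

### 3.2 Decomposition of Success Probability

Our algorithms repeat the following trial until it succeeds.

**Definition 4 (trial).** Let $K=\lceil32nm/\varepsilon\rceil$.

1. Draw a support $\mathbf S$ with probability $P(\mathbf S)$. This step may instead abort the trial.
2. For each $i$ and $a\in S_i$, toss a coin of bias $1/K$ until the first head. Let $\ell_{ia}\ge1$ be the number of tosses.
3. Set $x_i(a)=\ell_{ia}^2/\sum_{b\in S_i}\ell_{ib}^2$ for $a\in S_i$. The trial succeeds if $x$ is $\varepsilon$-rational.

Steps 2 and 3, including an exact check of success, take expected time $\mathrm{poly}(N,1/\varepsilon)$.

**Lemma 2 (decomposition of success probability).** *Let $c_s=2s^{s/2}/(s-1)!$. Then $c_s\le2^s$, and*
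$$\Pr(\text{success})\ \ge\ \sum_{\mathbf S}\ \underbrace{P(\mathbf S)}_{\text{intrinsic}}\cdot\underbrace{\frac{\mathrm{vol}(E_{\mathbf S})}{\prod_ic_{s_i}}}_{\text{extrinsic}}.$$

Appendix A contains the proof.

## 4 Rationality Theory for Games

### 4.1 Extrinsic Volume Bound

We first randomise the training game.

**Theorem 1 (extrinsic volume bound).** *Let the entries of $z$ be independent, with density $f$ and distribution function $F$. For nonempty $S\subseteq[m]$ and $q\in\mathbb R^m$, put*
$$w(S,q)=\int_{\mathbb R}\prod_{a\in S}f(\lambda-q_a)\prod_{a\notin S}F(\lambda-q_a)\,d\lambda.$$
*Then every game satisfies*
$$\Pr(\mathrm{osc}(z)\le\varphi)\le\sum_{\mathbf S}\int_{E_{\mathbf S}}\prod_{i=1}^n\Big[2^{s_i/2}\,w\big(S_i,Q_i(\cdot,x(\theta))\big)\Big]\,d\mathrm{vol}(\theta).$$

Upper bounds on $w$ thus become lower bounds on the volume of approximate equilibria. Appendix B contains the proof.

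**Proof Sketch.** An equilibrium of $u^z$, together with the players' equilibrium payoffs, determines $z$ on the support. We change variables along this map. Hadamard's inequality and the following form of the Cramér–Rao inequality bound its Jacobian by $2^{D/2}$.

**Lemma 3 (dimension-free gradient bound).** *For every $h:[m]^n\to[0,1]$, the gradient of $\theta\mapsto\mathbb E_{x(\theta)}h$ on $\Theta_{\mathbf S}$ has norm at most $1$.*

*Remark 2.* A ball of radius $\varepsilon$ around one equilibrium of a two-action game has volume only $(O(\varepsilon)/\sqrt n)^n$. Theorem 1 removes the $\sqrt n$ by using the equilibria of all nearby training games.

### 4.2 Intrinsic Sampling Bound

We use two laws for the support. The first suits small $m$.

**Sampler A.** Each player independently takes a uniformly random nonempty subset of $[m]$.

The second favours actions of low empirical loss. Set
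$$T=\lceil16\ln^2(4m)/\varepsilon^2\rceil,\qquad\tau=T^{-1/2},\qquad\rho_a(q)=\frac{e^{q_a/\tau}}{\sum_be^{q_b/\tau}}.$$

**Sampler B.** Draw $T$ independent uniform pure profiles $a^1,\dots,a^T$, and let $\hat Q_i(a)=\frac1T\sum_tu_i(a,a^t_{-i})$. Compute rational probability vectors $\tilde\rho_i\ge\rho(\hat Q_i)/2$ by approximating the exponentials. Each player independently draws $s_i$ uniformly from $[m]$, and then $s_i$ independent actions from $\tilde\rho_i$. Abort if some player draws an action twice. Otherwise these actions form $S_i$.

**Theorem 2 (intrinsic sampling bound).** *For every support $\mathbf S$ and every profile $x$, Sampler B satisfies*
$$P(\mathbf S)\ge m^{-nT}\prod_{i=1}^n\left[\frac{s_i!}{m\,(2e^{1/8})^{s_i}}\prod_{a\in S_i}\rho_a\big(Q_i(\cdot,x)\big)\right].$$

Appendix C contains the proof.

**Proof Sketch.** If the pure profiles came from $x$, using empirical values would lower each log-probability by at most $1/8$ in expectation. Only the sum of these errors matters, so there is no union bound over players. Guessing a suitable sample costs a factor $m^{nT}$.

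### 4.3 Main Result

**Theorem 3 (equilibria in expected polynomial time).** *In every game, a trial succeeds with probability at least*

- *(a) $(\varepsilon/64)^{n(m-1)}$ with Sampler A;*
- *(b) $m^{-22nT}$ with Sampler B.*

*Consequently, a Las Vegas algorithm finds an $\varepsilon$-well-supported equilibrium in expected time $N^{O(\kappa)}$, where*
$$\kappa=\min\left\{\frac{m}{\log m}\log\frac2\varepsilon,\ \frac{\log^2m}{\varepsilon^2}\right\}.$$
*For fixed $m$, the expected time is $N^{O(\log(2/\varepsilon))}$.*

Part (a) applies Theorem 1 with uniform shifts, and part (b) with Gumbel shifts. Appendix D contains the proof. The training games occur only in the analysis and are never solved.

**Corollary 4 (universal list).** *For all $n,m,\varepsilon$, there is a list of at most $\lceil(128/\varepsilon)^{n(m-1)}N\ln(4/\varepsilon)\rceil$ profiles that contains an $\varepsilon$-rational profile of every game of that size.*

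### 4.4 Episodic Markov Games

Immediate losses add up along a trajectory, so the result extends to several steps.

**Corollary 5 (Markov games).** *Consider an explicitly tabulated $n$-player Markov game with $m$ actions per player, horizon $H$ and rewards in $[0,1]$. One can find Markov policies from which no player gains more than $\varepsilon$ by deviating, starting at any state and step. The expected time is $(64H^2/\varepsilon)^{n(m-1)}$ times a polynomial in the input size and $1/\varepsilon$.*

Appendix E proves both corollaries.

## 5 Limits of Grid Search and Oblivious Sampling

In this section the actions are $0$ and $1$, and $x_i$ denotes the probability of action $1$.

**Theorem 6 (optimal grid).**

- *(a) If the integer $k$ exceeds $8\varepsilon^{-3/2}\sqrt{\ln(2n)}$, every game has an $\varepsilon$-Nash profile whose probabilities are multiples of $1/k$.*
- *(b) If $1\le k\le\sqrt{\log_2n}/68$, some game has no $\frac18$-Nash profile whose probabilities are all fractions with denominators at most $k$.*
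- *(c) If $1\le k\le(\log_2n)/13$, some game has no $\frac12$-rational profile whose nonzero probabilities are all at least $1/k$.*

For fixed $\varepsilon\le1/8$, the optimal denominator is therefore $\Theta(\sqrt{\log n})$. Any uniform grid that works for all games has $N^{\Omega(\log\log\log N)}$ points, so enumerating one cannot give Theorem 3. Part (c) shows that well-supported equilibria need a still finer grid.

**Proof Sketch.** For (a), we force every player to randomise slightly and then round. Lemma 3 makes the payoff error sub-Gaussian at scale $1/k$. For (b) and (c), many observers report on the strategies of a few base players, who are paid to contradict the report. Exponentially large families of auxiliary players also occur in the lower bounds of Babichenko et al. (2014) and Arieli and Babichenko (2017).

**Theorem 7 (optimality of Sampler A).** *Let $n$ be even and $\varepsilon<1/4$. For every distribution over profiles, there is a two-action game whose $\varepsilon$-rational profiles have probability at most $(4\varepsilon)^n$.*

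Appendix F proves both theorems.

## 6 Conclusions and Future Works

Randomising the training rewards shows that every game has a large volume of approximate equilibria. This gives an expected polynomial-time algorithm for any fixed number of actions, although no uniform grid of polynomial size suffices. Two questions remain.

**Derandomisation.** Our algorithm always returns a correct answer, but it uses random bits. Corollary 4 is nonconstructive, and we do not obtain a deterministic polynomial-time algorithm.

**Many Actions.** For fixed $\varepsilon$, our exponent is $O(\log^2m)$. It remains open whether the two-player exponent $O(\log m)$ is attainable for all $n$.

## A Proof of Lemma 2

We have $c_1=2$ and $c_2=4$. For $s\ge2$,
$$c_{s+1}/c_s=(1+1/s)^{s/2}\sqrt{s+1}/s\le\sqrt{3e}/2<2.$$
Hence $c_s\le2^s$.

Fix $\mathbf S$, and let $\gamma=-\ln(1-1/K)\le2/K$. Realise the toss counts as $\ell_{ia}=\lceil y_{ia}/\gamma\rceil$, with independent standard exponential variables $y_{ia}$. Put $\theta_i=y_i/\|y_i\|_2$, and let $\mathcal G$ be the event that $\|y_i\|_1\ge1/2$ for all $i$.

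**Density.** Write $s=s_i$. In polar coordinates, the law of $\theta_i$ restricted to $\{\|y_i\|_1\ge1/2\}$ has density
$$\int_{1/(2\|\theta_i\|_1)}^\infty r^{s-1}e^{-r\|\theta_i\|_1}dr=\|\theta_i\|_1^{-s}\int_{1/2}^\infty t^{s-1}e^{-t}dt\ge\frac{(s-1)!}{2s^{s/2}}=\frac1{c_s}.$$
Here we used $\|\theta_i\|_1\le\sqrt s$, and the fact that a sum of $s$ standard exponentials exceeds $1/2$ with probability at least $e^{-1/2}>1/2$. By independence,
$$\Pr(\mathcal G\text{ and }\theta\in E_{\mathbf S})\ge\mathrm{vol}(E_{\mathbf S})\Big/\prod_ic_{s_i}.$$

**Rounding.** Let $\theta_i'=\ell_i/\|\ell_i\|_2$, so that the trial outputs $x(\theta')$. On $\mathcal G$,
$$\|\theta_i'-\theta_i\|_2\le\frac{2\|\gamma\ell_i-y_i\|_2}{\|y_i\|_2}\le\frac{2\gamma\sqrt m}{1/(2\sqrt m)}\le\frac{8m}K.$$
Cauchy–Schwarz gives $\|x_i(\theta')-x_i(\theta)\|_1\le16m/K$. Total variation is subadditive over product distributions, so each value $Q_i(a,\cdot)$ changes by at most $8nm/K$. Each loss therefore changes by at most $16nm/K\le\varepsilon/2$.

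The two profiles have the same support. Thus the trial succeeds whenever $\mathcal G$ holds and $\theta\in E_{\mathbf S}$. Averaging over $\mathbf S$ proves the lemma. ∎

## B Proof of Theorem 1

**Proof of Lemma 3.** Let $v=(v_j)$ be tangent to $\Theta_{\mathbf S}$ at $\theta$, so that $\langle v_j,\theta_j\rangle=0$ for each $j$. The derivative of $\sum_ah(a)\prod_j\theta_{ja_j}^2$ in direction $v$ is $\mathbb E_{x(\theta)}[hY]$, where
$$Y=2\sum_j\frac{v_{ja_j}}{\theta_{ja_j}}.$$
The summands are independent. The $j$th has mean $2\langle v_j,\theta_j\rangle=0$ and variance $4\|v_j\|_2^2$. Hence
$$|\mathbb E[hY]|=|\mathbb E[(h-\tfrac12)Y]|\le\tfrac12\sqrt{\mathbb EY^2}=\|v\|_2.\qquad∎$$

**Proof of Theorem 1.** Let $A_{\mathbf S}$ be the event that $u^z$ has an exact equilibrium $x(\theta)$ with $\theta\in E_{\mathbf S}$. By (F1) and Lemma 1,
$$\Pr(\mathrm{osc}(z)\le\varphi)\le\sum_{\mathbf S}\Pr(A_{\mathbf S}).\tag{1}$$

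Fix $\mathbf S$, and define $\Psi:\Theta_{\mathbf S}\times\mathbb R^n\to\mathbb R^D$ by
$$\Psi_{ia}(\theta,\lambda)=\lambda_i-Q_i(a,x(\theta)),\qquad a\in S_i.$$
The domain has dimension $D$. The gradient of $\Psi_{ia}$ in $\theta$ has norm at most $1$ by Lemma 3, and its gradient in $\lambda$ is a unit vector. Thus (F2) gives $|\det d\Psi|\le2^{D/2}$.

Condition on the entries $z_{ia}$ with $a\notin S_i$, and let
$$B=\{(\theta,\lambda)\in E_{\mathbf S}\times\mathbb R^n:\ z_{ia}\le\lambda_i-Q_i(a,x(\theta))\text{ for all }i\text{ and }a\notin S_i\}.$$
This set is closed in the domain, and hence $\sigma$-compact.

At an equilibrium of $u^z$, all actions in $S_i$ have a common shifted value $\lambda_i$, and no other action has a larger one. So $A_{\mathbf S}$ occurs exactly when the remaining $D$ entries of $z$ lie in $\Psi(B)$. By (F2), its conditional probability is at most
$$2^{D/2}\int_B\prod_i\prod_{a\in S_i}f\big(\lambda_i-Q_i(a,x(\theta))\big)\,d\lambda\,d\mathrm{vol}(\theta).$$

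Now average over the conditioned entries, using Tonelli's theorem. The inequalities defining $B$ contribute the factor $\prod_i\prod_{a\notin S_i}F(\lambda_i-Q_i(a,x(\theta)))$. For fixed $\theta$, the integral over $\lambda$ then factorises as $\prod_iw(S_i,Q_i(\cdot,x(\theta)))$. Substituting into (1) finishes the proof. ∎

## C Proof of Theorem 2

Fix $x$ and $\mathbf S$, and abbreviate $Q_i=Q_i(\cdot,x)$. Suppose first that $a^1,\dots,a^T$ are drawn independently from $x$. Then $\mathbb E\hat Q_i=Q_i$. Since $T\tau^2=1$, Jensen's inequality and (F3) give
$$\mathbb E\ln\sum_be^{\hat Q_i(b)/\tau}\le\ln\sum_be^{Q_i(b)/\tau}+\frac18.$$
Hence $\mathbb E\ln\rho_a(\hat Q_i)\ge\ln\rho_a(Q_i)-1/8$. Summing over $i$ and $a\in S_i$ shows that at least one sequence $a^1,\dots,a^T$ satisfies
$$\prod_i\prod_{a\in S_i}\rho_a(\hat Q_i)\ge e^{-D/8}\prod_i\prod_{a\in S_i}\rho_a(Q_i).$$

Sampler B draws this sequence with probability $m^{-nT}$. Given the sequence, player $i$ independently obtains $S_i$ with probability
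$$\frac{s_i!}m\prod_{a\in S_i}\tilde\rho_{ia}\ge\frac{s_i!}{m2^{s_i}}\prod_{a\in S_i}\rho_a(\hat Q_i).$$
Multiplying these bounds proves the theorem. ∎

## D Proof of Theorem 3

**Part (a).** Take the entries of $z$ uniform on $[0,\varphi]$. Then $\mathrm{osc}(z)\le\varphi$ surely. Bounding all but one of the densities in $w$ by $1/\varphi$ gives $w(S,q)\le\varphi^{1-|S|}$. Theorem 1 yields
$$1\le\sum_{\mathbf S}\mathrm{vol}(E_{\mathbf S})\prod_i2^{s_i/2}\varphi^{1-s_i}\le\big(2^{m/2}\varphi^{1-m}\big)^n\sum_{\mathbf S}\mathrm{vol}(E_{\mathbf S}).$$
Sampler A has $P(\mathbf S)\ge2^{-mn}$, and $\prod_ic_{s_i}\le2^{mn}$. By Lemma 2,
$$\Pr(\text{success})\ge\big(2^{-5m/2}\varphi^{m-1}\big)^n\ge(\varepsilon/64)^{n(m-1)},$$
where the last step uses $m/2\le m-1$ and $\varphi=\varepsilon/2$.

**Part (b).** Take Gumbel entries, with $F(t)=\exp(-e^{-t/\tau})$ and $f(t)=\tau^{-1}e^{-t/\tau}F(t)$. Each entry satisfies
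$$\Pr\big(|z_{ia}|>\tau\ln(4m)\big)\le\frac1{4m}+e^{-4m}\le\frac1{2m}.$$
So, with probability at least $1/2$, all $m$ entries of a given player lie within $\pm\tau\ln(4m)$. Since $2\tau\ln(4m)\le\varphi$, independence gives $\Pr(\mathrm{osc}(z)\le\varphi)\ge2^{-n}$.

As in the logit calculation of McFadden (1974), substitute $t=e^{-\lambda/\tau}\sum_be^{q_b/\tau}$. With $s=|S|$,
$$w(S,q)=\tau^{1-s}\prod_{a\in S}\rho_a(q)\int_0^\infty t^{s-1}e^{-t}dt=\tau^{1-s}(s-1)!\prod_{a\in S}\rho_a(q).$$
Insert this into Theorem 1, and apply Theorem 2 at each $x(\theta)$. We obtain
$$2^{-n}\le m^{nT}\sum_{\mathbf S}P(\mathbf S)\,\mathrm{vol}(E_{\mathbf S})\prod_i\frac{r_{s_i}}{c_{s_i}},\tag{2}$$
where
$$r_s=c_s\,2^{s/2}\tau^{1-s}(s-1)!\,\frac{m(2e^{1/8})^s}{s!}=2m\tau\Big(\frac{2\sqrt2\,e^{1/8}}\tau\Big)^s\frac{s^{s/2}}{s!}.$$

Put $\beta=8e^{9/4}T$. Using $\tau\le1$ and $s!\ge(s/e)^s$, and then maximising over $s>0$, gives
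$$r_s\le2m(\beta/s)^{s/2}\le2m\,e^{\beta/(2e)}\le2m\,e^{14T}.$$
By (2) and Lemma 2,
$$\Pr(\text{success})\ge\big(4m^{T+1}e^{14T}\big)^{-n}\ge m^{-22nT}.$$
The last step uses $4m\le m^3$, $e^{14}\le m^{20.2}$ and $T\ge4$.

**Running time.** Alternate independent trials of the two samplers until one succeeds. Each trial takes expected time $\mathrm{poly}(N,1/\varepsilon)$, and its output is checked exactly. Since $m^n\le N$, parts (a) and (b) bound the expected number of trials by $N^{O(\kappa)}$. The cost per trial is absorbed in this bound. ∎

## E Proofs of Corollaries 4 and 5

**Corollary 4.** We follow the counting argument of Adleman (1978). Round all payoffs down to multiples of $\varepsilon/2$. This changes each loss by at most $\varepsilon/2$ and leaves at most $(3/\varepsilon)^N$ games.

At accuracy $\varepsilon/2$, Sampler A draws a profile independently of the game and succeeds with probability at least $p=(\varepsilon/128)^{n(m-1)}$. Draw $L=\lceil N\ln(4/\varepsilon)/p\rceil$ profiles. The probability that they all fail on some rounded game is at most $(3/\varepsilon)^Ne^{-pL}<1$. ∎

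**Corollary 5.** Work backwards from $V_{i,H+1}=0$. At each step $h$ and state, form the game whose payoffs are the immediate reward plus the expected value of $V_{i,h+1}$. These payoffs lie in $[0,H]$. Divide them by $H$ and apply Theorem 3(a) at accuracy $\varepsilon/H^2$. Let $V_{i,h}$ be the resulting unscaled payoff.

A one-step deviation gains at most $\varepsilon/H$. By backward induction, the best-response value of player $i$ at step $h$ exceeds $V_{i,h}$ by at most $(H-h+1)\varepsilon/H\le\varepsilon$. One game is solved per state and step, which gives the running time. ∎

## F Proofs of Theorems 6 and 7

Write $d_i(x)=Q_i(1,x)-Q_i(0,x)\in[-1,1]$. The expected loss of player $i$ is
$$(1-x_i)\max(d_i,0)+x_i\max(-d_i,0),$$
which is $1$-Lipschitz in each of $x_i$ and $d_i$. In the lower bounds, unused players receive constant payoffs and affect nobody.

**Theorem 6(a).** The hypothesis implies $k\ge8/\varepsilon$. Let $\eta=\lceil k\varepsilon/4\rceil/k$, so that $\varepsilon/4\le\eta\le\varepsilon/4+1/k<1/2$. Apply (F1) to the game whose two actions are the mixtures $\eta$ and $1-\eta$. This gives $x\in[\eta,1-\eta]^n$ at which every expected loss is at most $\eta$.

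Round the coordinates independently to adjacent multiples of $1/k$, preserving their means. The result $X$ lies in a grid cell inside $[\eta,1-\eta]^n$. Since $d_i$ is multilinear, $\mathbb Ed_i(X)=d_i(x)$.

Apply Lemma 3 to $(1+d_i)/2$ in the arc-length coordinates $x_j=\sin^2t_j$. It gives
$$\sum_jx_j(1-x_j)(\partial_jd_i)^2\le1.$$
Hence $\|\nabla d_i\|_2^2\le2/\eta\le8/\varepsilon$ throughout the cell. Rescale the cell to the unit cube and apply (F4) to $\pm d_i$:
$$\Pr\big(|d_i(X)-d_i(x)|>\varepsilon/2\big)\le2e^{-\varepsilon^3k^2/64}<1/n.$$
Some outcome avoids all $n$ of these events. Its expected losses are at most $\eta+1/k+\varepsilon/2\le\varepsilon$. ∎

**Theorem 6(b).** Let $g=(48k)^2$ and $p=\frac12+\frac1{4k}$.

*The game.* There are $g$ base players, with actions $a_1,\dots,a_g$. For each $\sigma\in\{\pm1\}^g$ and $t\in[g]$, there is a committee of $16g$ observers. Each member receives $1$ if its action equals
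$$\mathbf 1\Big\{\sum_j\sigma_j(a_j-p)\ge t\Big\},$$
and $0$ otherwise.

A committee *fires* if more than half of its members play $1$. Let $(\hat\sigma,\hat t)$ index a firing committee with the largest $t$. Use a fixed rule for ties and for the case that none fires. Base player $j$ receives $1$ if $a_j=\mathbf 1\{\hat\sigma_j=-1\}$, and $0$ otherwise. The number of players used is $g+16g^22^g\le4^g\le n$.

Suppose $x$ is $\frac18$-Nash with all denominators at most $k$. For base players, put $q_j=x_j-p$. Either $x_j\le\frac12$ or $x_j\ge\frac12+\frac1{2k}$. Thus $|q_j|\ge1/(4k)$, and
$$12\sqrt g\le\|q\|_1\le g.$$

*The observers are reliable.* Call $(\sigma,t)$ *high* if $\langle\sigma,q\rangle\ge t+\sqrt g$, and *low* if $\langle\sigma,q\rangle\le t-\sqrt g$. The tested sum has mean $\langle\sigma,q\rangle$ and variance at most $g/4$. By Chebyshev's inequality, the indicator equals $1$ with probability at least $3/4$ for a high committee, and at most $1/4$ for a low one.

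In either case, a member's worse action has loss at least $1/2$, so it is played with probability at most $1/4$. By (F3), except with probability $g2^ge^{-2g}\le1/8$, every high committee fires and no low committee does.

*Some base player has large loss.* The committee $(\mathrm{sign}(q),\lfloor\|q\|_1-\sqrt g\rfloor)$ is high. On the event above it fires, and the selected committee is not low. Therefore
$$\langle\hat\sigma,q\rangle>\hat t-\sqrt g\ge\|q\|_1-3\sqrt g\ge\tfrac34\|q\|_1.$$
It follows that $\langle\mathbb E\hat\sigma,q\rangle\ge(\frac78\cdot\frac34-\frac18)\|q\|_1>\frac12\|q\|_1$. So some $j$ has $\mathrm{sign}(q_j)\,\mathbb E\hat\sigma_j>1/2$.

Now $d_j=-\mathbb E\hat\sigma_j$. If $q_j>0$, then $x_j>1/2$ and $d_j<-1/2$. If $q_j<0$, then $x_j\le1/2$ and $d_j>1/2$. In both cases the expected loss exceeds $1/4$, a contradiction. ∎

**Theorem 6(c).** Take $g=12k$ base players and one observer for each $U\subseteq[g]$. This uses $g+2^g\le2^{13k}\le n$ players. Observer $U$ receives $1$ if its action equals $\mathbf 1\{a_j=0\text{ for all }j\in U\}$. Let $\hat U$ be a largest set whose observer plays $1$, with fixed rules for ties and for the case that none does. Base player $j$ receives $1$ if $a_j=\mathbf 1\{j\in\hat U\}$. All other payoffs are $0$.

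Suppose $x$ is $\frac12$-rational with all nonzero probabilities at least $1/k$, and let $Z=\{j\in[g]:x_j=0\}$. Observer $Z$ surely plays $1$, so $|\hat U|\ge|Z|$. An observer $U$ can play $1$ only if
$$\tfrac14\le\Pr(a_j=0\text{ for all }j\in U)\le e^{-|U\setminus Z|/k}.$$
Hence, almost surely, $|\hat U\triangle Z|\le2|\hat U\setminus Z|\le2k\ln4<g/4$. Some $j$ therefore has $\Pr(j\in\hat U\triangle Z)<1/4$.

If $j\in Z$, this player uses action $0$, whose loss exceeds $1/2$. If $j\notin Z$, it uses action $1$ with positive probability, and that action's loss exceeds $1/2$. Both cases are contradictions. ∎

**Theorem 7.** Fix $p\in[\frac14,\frac34]^n$ and pair the players. In a pair $(i,j)$, player $i$ receives $a_j$ for action $1$ and $p_j$ for action $0$. Player $j$ receives $p_i$ for action $1$ and $a_i$ for action $0$. Thus $d_i=x_j-p_j$ and $d_j=p_i-x_i$.

Let $x$ be $\varepsilon$-rational. If $x_j>p_j+\varepsilon$, then $x_i=1$. This gives $d_j\le-1/4$ and forces $x_j=0$, a contradiction. The case $x_j<p_j-\varepsilon$ is symmetric. So $|x_j-p_j|\le\varepsilon$. Player $j$ then uses both actions, which forces $|x_i-p_i|\le\varepsilon$.

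Hence $\|x-p\|_\infty\le\varepsilon$. For uniformly random $p$, a fixed profile meets this condition with probability at most $(4\varepsilon)^n$. Averaging over the given distribution of profiles yields a suitable $p$. ∎
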